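\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Adaptivity and Generalization for Uninformed Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples are needed to estimate the risks of $k$ adaptively chosen hypotheses when the learning algorithm has no private knowledge of the distribution. The known unconditional lower bounds all rely on such knowledge. We show that $\Omega(\sqrt{k}/\alpha)$ samples are necessary for accuracy $\alpha$ even for one fixed deterministic learner and one fixed prior, both known to a computationally unbounded estimator. This settles the dependence on $k$ in Bayesian adaptive data analysis. We then show that private knowledge does matter on a finite sample space $\Z$. At fixed accuracy, $(\log|\Z|)^{1/3+\epsilon}\,\mathrm{polylog}(k)$ samples suffice for every prior, whereas order $(\log|\Z|)^{1/2}$ are necessary against learners that know the distribution.
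\end{abstract}

\section{Introduction}
A sample gives a reliable estimate of the risk of a hypothesis chosen independently of it. In practice one sample is consulted many times, and each hypothesis is chosen in view of the earlier estimates. How much data this dependence costs is a basic question about generalization.

One answer comes from algorithmic robustness \cite{XM}. If the sample space splits into $K$ cells on which the loss varies little, then order $K$ samples control the risk, however the hypothesis was chosen. Far fewer suffice if the learner reaches the sample only through an estimator. Techniques from differential privacy answer $k$ adaptive queries on a space $\Z$, to fixed accuracy, with about
\begin{equation}\label{eq.known}
\min\big\{\sqrt{k},\ \sqrt{\log|\Z|}\,\log k\big\}
\end{equation}
samples \cite{DFH1,BNS,HR,DK}. Attacks based on fingerprinting codes show that neither square root can be improved \cite{HU,SU,LT}. A recent account of these bounds is given in \cite{GLL}.

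In these attacks the learner knows the distribution, and uses secret information about it to design its queries. Such a learner has no need for data. Elder \cite{Elder} therefore asked what adaptivity costs when the distribution is drawn from a public prior and the learner knows nothing else. He broke a family of estimators based on the posterior mean with about $n^4$ queries, where $n$ is the sample size, and left the general question open. Nissim, Stemmer and Tsfadia \cite{NST} studied the same restriction under the name of a balanced adversary. They recovered the $\sqrt{k}$ lower bound for \emph{efficient} estimators under public-key assumptions. They also showed that any balanced attack with the structure of the earlier ones yields key agreement, which is impossible against unbounded computation. To our knowledge, it was not known whether either term of (\ref{eq.known}) is necessary for such learners.

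We show that the first term is necessary and the second is not. Our results are as follows.
\begin{enumerate}
\item There are a deterministic learner and a prior for which every estimator needs $\Omega(\sqrt{k}/\alpha)$ samples (Theorem~\ref{thm.lower}). The estimator may know both, and no computational assumption is made. For fixed small $\alpha$ this is optimal up to a constant factor.
\item For every prior on a finite space and every $\epsilon>0$, $(\log|\Z|)^{1/3+\epsilon}\,\mathrm{poly}(\log k,1/\alpha)$ samples suffice against all learners without private knowledge (Theorem~\ref{thm.upper}).
\item Consequently, any given adaptive algorithm can be supplied with accurate estimates from that many samples, for \emph{every} distribution and with no prior. For hypotheses that are robust on $K$ cells, $|\Z|$ may be replaced by $K$.
\end{enumerate}

The lower bound uses the scores of fingerprinting codes \cite{Tardos,SU}, but the learner never identifies a sample point. Instead, each point keeps its own score, and stops carrying information once that score is too high. The upper bound rests on a new information inequality (Theorem~\ref{thm.ineq}). It says that a transcript of small entropy can steer only a few queries towards questions that a sample cannot answer.

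Section~\ref{sec.def} defines the model. Section~\ref{sec.lower} proves the lower bound and Section~\ref{sec.upper} the upper bound. Section~\ref{sec.disc} describes what remains open. The information inequality is proved in the appendix.

\subsection{Preliminaries}
We use the general learning setting of \cite{XM}. It consists of a sample space $\Z$, a hypothesis set $\mathcal H$ and a loss $l:\mathcal H\times\Z\to[0,1]$. For a function $f$ on $\Z$, we write $\mu(f)$ for its mean under a distribution $\mu$, and $Y(f)$ for its average over a tuple $Y$ of points. The \emph{risk} of $h$ is $\mu(l(h,\cdot))$. A \emph{prior} $\pi$ is a distribution over distributions on $\Z$.

Entropy $H$ and mutual information $I$ are measured in nats. We put $[x]^+=\max(x,0)$, and let $\sgn(x)$ be $+1$ for $x>0$ and $-1$ otherwise. Prefixes of a sequence $\tau$ are denoted by $\tau_{<t}$ and $\tau_{\le t}$.

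\section{Uninformed Learning Algorithms}\label{sec.def}
An \emph{estimator} holds a sample $\mathbf s=(s_1,\dots,s_n)$ drawn i.i.d.\ from $\mu$. In each round $t=1,\dots,k$, a \emph{learner} submits a hypothesis $h_t$ and the estimator returns a number $a_t$. The run is \emph{$\alpha$-accurate} if every $a_t$ is within $\alpha$ of the risk of $h_t$. Two examples illustrate the distinction that concerns us.

\begin{example}
A tuning program evaluates a model, looks at the reported validation error, and decides which model to try next. Everything it learns about $\mu$ comes from the reports.
\end{example}

\begin{example}
In the attacks of \cite{HU,SU}, $\mu$ is uniform on a secret list of keys. The learner holds the list and encrypts its queries, so that the estimator can read them only on the sample. The queries thus carry information about $\mu$ that was never contained in any answer.
\end{example}

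\begin{definition}
A learner is \emph{uninformed} if $h_t$ is a fixed function of $a_1,\dots,a_{t-1}$ and of a random seed that is independent of $\mu$, the sample and the estimator's coins.
\end{definition}

Unless stated otherwise, $\mu$ is drawn from a prior $\pi$, and probabilities include this draw. Both parties may be designed with knowledge of $\pi$.

\section{Necessity of $\sqrt{k}$ Samples}\label{sec.lower}
An estimator that knows a deterministic learner can inspect, in advance, the loss of every sample point on every hypothesis the learner might reach. It can then choose all its answers at once. The next theorem shows that this does not help.

\begin{theorem}\label{thm.lower}
Let $k\ge 320000$ and $0<\alpha\le 1/300$. There are a learning problem with finite $\Z$ and $\mathcal H$, a prior $\pi$, and a deterministic uninformed learner making at most $k$ queries, with the following property. For every estimator with
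\[
n\le 10^{-7}\sqrt{k}/\alpha
\]
samples, the run is $\alpha$-accurate with probability less than $1/10$.
\end{theorem}

\begin{proof}
Put $m=\lfloor k/2\rfloor$, $p=300\alpha$ and $B=4\sqrt m+3$.

\emph{The problem.} A \emph{node} is a sequence $v=((\sigma_1,\rho_1),\dots,(\sigma_t,\rho_t))$ of $t\le m$ pairs of signs. Let $V$ be the set of nodes with $t<m$, and let $\Z=\{-1,0,1\}^V$. Writing $v_j$ for the prefix of $v$ of length $j-1$, define the \emph{score} of $z\in\Z$ at $v$ by
\[
R_v(z)=\sum_{j=1}^{t}(\sigma_j z_{v_j}-2\rho_j).
\]
Each $v\in V$ has two hypotheses, with losses
\[
l(h_v,z)=\tfrac12(1+z_v),\qquad l(h'_v,z)=\tfrac12\big(1+|z_v|\sgn R_v(z)\big).
\]

\emph{The learner.} It starts at the root. At $v$ it submits $h_v$ and $h'_v$. It sets $\sigma=+1$ if the first answer is at least $1/2$, and $\sigma=-1$ otherwise. It obtains $\rho$ from the second answer in the same way, and moves to the child $(v,(\sigma,\rho))$.

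\emph{The prior.} Draw $\theta_v$, $v\in V$, independently and uniformly from $[-1,1]$. A point $z\sim\mu_\theta$ is generated from the root downwards. It is \emph{active} at the root with probability $p$. It is active at any other $v\in V$ exactly when it is active at the parent of $v$ and $R_v(z)\le B$. If it is active at $v$, then $z_v$ is a fresh random sign with mean $\theta_v$. Otherwise $z_v=0$.

Let $v_1,\dots,v_{m+1}$ be the nodes visited in the run, with signs $\sigma_t,\rho_t$. Write $\theta_t=\theta_{v_t}$ and
\[
D_t=\sum_{j\le t}(2\rho_j-\sigma_j\theta_j),\qquad D_0=0 .
\]

\textbf{Step 1.} We show that in an $\alpha$-accurate run, for all $t\le m$,
\begin{equation}\label{eq.track}
|D_t|\le 2\sqrt m+3\qquad\text{and}\qquad \sigma_t\theta_t\ge|\theta_t|-1/50 .
\end{equation}
Fix $\theta$ and the path. Consider a fresh point $z$, conditioned to be active at the root. We may generate it from independent signs $\xi_j$ with means $\theta_j$, setting $z_{v_j}=\xi_j$ as long as it is active. Let $W_t=\sum_{j\le t}\sigma_j(\xi_j-\theta_j)$. By Kolmogorov's inequality, the event $G=\{\max_t|W_t|<2\sqrt m\}$ has probability at least $3/4$. If $z$ is active at $v_t$, then $R_{v_{t+1}}(z)=W_t-D_t$.

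Assume that $|D_j|\le2\sqrt m+3$ for all $j<t$. On $G$, the point is then active at $v_t$ and has score $W_{t-1}-D_{t-1}$ there. There are three cases.
\begin{itemize}
\item If $D_{t-1}\ge2\sqrt m$, this score is negative on $G$. The risk of $h'_{v_t}$ is then at most $1/2-p/4<1/2-\alpha$. Hence $\rho_t=-1$ and $D_t-D_{t-1}\in[-3,-1]$.
\item If $D_{t-1}\le-2\sqrt m$, the same argument gives $\rho_t=+1$ and $D_t-D_{t-1}\in[1,3]$.
\item Otherwise $|D_t|\le|D_{t-1}|+3\le 2\sqrt m+3$.
\end{itemize}
The first bound in (\ref{eq.track}) follows by induction.

The argument also shows that the probability $w_t$ of being active at $v_t$ is at least $3p/4=225\alpha$. The risk of $h_{v_t}$ is $(1+w_t\theta_t)/2$. Hence $\sigma_t=\sgn\theta_t$ whenever $|\theta_t|>1/100$, which gives the second bound.

\textbf{Step 2.} We compute the posterior. Below the root, whether a point is active is determined by its earlier coordinates, by a rule that does not involve $\theta$. The likelihood of the sample is therefore proportional to
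\[
\prod_{v\in V}\prod_{i=1}^n(1+\theta_v s_{i,v}).
\]
Given $\mathbf s$, the $\theta_v$ are thus independent, with rescaled Beta laws. If $n_v$ sample points are active at $v$, the posterior mean is $\hat\theta_v=\sum_i s_{i,v}/(n_v+2)$. Equivalently,
\begin{equation}\label{eq.finger}
\sum_{i:\ s_i\text{ active at }v}(s_{i,v}-\hat\theta_v)=2\hat\theta_v .
\end{equation}
This version of the fingerprinting identity holds for every sample and at every node. It is therefore unaffected by how the path is selected.

\textbf{Step 3.} We exclude three unlikely events. Write $\hat\theta_t=\hat\theta_{v_t}$. Given $\mathbf s$ and the estimator's coins, the path is fixed, and the variables $\theta_t-\hat\theta_t$ are independent and centered, with variance at most $1$. By Kolmogorov's inequality, with probability at least $15/16$,
\begin{equation}\label{eq.e1}
\max_{t\le m}\Big|\sum_{j\le t}\sigma_j(\theta_j-\hat\theta_j)\Big|\le4\sqrt m .
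\end{equation}

Along any fixed path, $\Pr(\sum_t|\theta_t|\le m/25)\le(m/25)^m/m!\le(e/25)^m$. There are $4^m$ paths, so with probability at least $1-2^{-m}$,
\begin{equation}\label{eq.e2}
\sum_{t\le m}|\theta_t|>m/25 .
\end{equation}

Finally, let $n_0$ be the number of sample points active at the root. Its mean is $pn\le 3\cdot10^{-5}\sqrt{3m}$. By Markov's inequality, with probability at least $0.97$,
\begin{equation}\label{eq.e3}
n_0<\sqrt m/550 .
\end{equation}
With probability greater than $9/10$, all three bounds hold.

\textbf{Step 4.} Suppose that they hold and that the run is $\alpha$-accurate. For a sample point $s_i$ active at the root, let $v_{t_i}$ be the last of $v_1,\dots,v_m$ at which it is active. Its score at $v_{t_i+1}$ is at most $B+3$. By (\ref{eq.track}) and (\ref{eq.e1}),
\begin{align*}
\sum_{t\le t_i}\sigma_t(s_{i,v_t}-\hat\theta_t)
&=R_{v_{t_i+1}}(s_i)+D_{t_i}+\sum_{t\le t_i}\sigma_t(\theta_t-\hat\theta_t)\\
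&\le 10\sqrt m+9\le 11\sqrt m .
\end{align*}
Summing over these points and using (\ref{eq.finger}) gives $2\sum_t\sigma_t\hat\theta_t\le 11\sqrt m\,n_0$. By (\ref{eq.e3}), this is less than $m/50$.

On the other hand, (\ref{eq.track}), (\ref{eq.e1}) and (\ref{eq.e2}) give
\[
2\sum_{t\le m}\sigma_t\hat\theta_t\ge2\Big(\frac m{25}-\frac m{50}-4\sqrt m\Big)\ge\frac m{50},
\]
because $\sqrt m\ge400$. This is a contradiction.
\end{proof}

For fixed accuracy and confidence, $O(\sqrt k)$ samples suffice against all learners \cite[Corollary~1.3]{DK}. The worst-case sample size for uninformed learners is therefore $\Theta(\sqrt k)$. Note also that the risks along any \emph{given} path can be checked with $O(\alpha^{-2}\log k)$ fresh samples. Finding an accurate run of a known algorithm can thus take exponentially more data than verifying one.

\section{Generalization on Finite Sample Spaces}\label{sec.upper}
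In this section $\Z$ is finite and $d=\max(2,\ln|\Z|)$. A learner that knows $\mu$ can force $n=\Omega(\sqrt d)$ at constant accuracy with $O(d)$ queries \cite{SU}. An uninformed learner cannot.

\begin{theorem}\label{thm.upper}
For every integer $J\ge1$ there is a constant $C_J$ such that the following holds. For every prior $\pi$, every $k\ge 1$ and all $\alpha,\beta\in(0,1/2)$, there is an estimator with
\begin{equation}\label{eq.upper}
n\le d^{\frac{J+1}{3J+2}}\;\beta^{-1/2}\Big(\frac{\ln(kd/\beta)}{\alpha}\Big)^{C_J}
\end{equation}
samples whose run against any uninformed learner making $k$ queries is $\alpha$-accurate with probability at least $1-\beta$.
\end{theorem}

The exponent of $d$ is $2/5$ for $J=1$ and tends to $1/3$ as $J$ grows.

\subsection{An information inequality}
We first bound how often an observer who holds a sample $T$ and watches a transcript $\tau$ must substantially revise its estimate of the current query. A second tuple $Y$ stands for the population.

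\begin{definition}
An \emph{$(n,g,\kappa)$-record} is a finite-valued random triple $(T,Y,\tau)$, with $\tau=(\tau_1,\dots,\tau_\kappa)$, together with functions $f_t:\Z\to[-1,1]$ determined by $\tau_{<t}$, such that:
\begin{enumerate}
\item $(T,Y)\in\Z^n\times\Z^g$ has the law of $n+g$ i.i.d.\ points from a distribution drawn from some prior;
\item the law of $(T,Y,\tau)$ is unchanged when the points of $Y$ are permuted.
\end{enumerate}
Its \emph{surprise} at scale $\gamma$ is
\[
\Phi_\gamma=\E\sum_{t=1}^{\kappa}\Big[\,\big|\E[Y(f_t)\mid T,\tau_{\le t}]-\E[Y(f_t)\mid T,\tau_{<t}]\big|-\gamma\Big]^+ .
\]
\end{definition}

The transcript may depend on $T$ in any way. A standard entropy argument gives $\Phi_\gamma\le d/(2\gamma)$, whatever the size of $T$. The next theorem divides $d$ by $M^J$ when $T$ has roughly $M^{J+1}$ points. The price is a small multiple of the entropy of the transcript.

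\begin{theorem}\label{thm.ineq}
Let $J,\kappa\ge1$ and $M\ge2$ be integers, and let $\gamma,\epsilon\in(0,1)$. Put
\[
\gamma_0=\frac{\gamma}{9^{J}},\qquad \lambda=\ln\frac{8\kappa M^J}{\gamma_0},\qquad B=\Big\lceil\frac{8\lambda}{\gamma_0^2}\Big\rceil,\qquad r=\Big\lceil\frac{MB^J}{\epsilon}\Big\rceil ,
\]
and let $g=B(r+1)^J$ and $n=M(g-B)$. Then every $(n,g,\kappa)$-record satisfies
\[
\Phi_\gamma\le B^{J+1}\Big(1+\frac d{M^J}\Big)+\epsilon H(\tau).
\]
\end{theorem}

The proof is given in Appendix~\ref{app}. We also need the following bound on the entropy of sparse sequences.

\begin{lemma}\label{lem.sparse}
Consider a random sequence of length $\kappa$ whose entries are either blank or one of $a$ symbols. If the expected number of non-blank entries is $N$, then its entropy is at most $N\ln(a(\kappa+1))+1$.
\end{lemma}
\begin{proof}
Entropy is at most cross-entropy. Compare with the product law that gives probability $\kappa/(\kappa+1)$ to the blank and $1/(a(\kappa+1))$ to each symbol, and use $\kappa\ln(1+1/\kappa)\le1$.
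\end{proof}

\subsection{The estimator}
The estimator passes each tentative answer through a chain of posterior means, each based on more data than the previous one. Theorem~\ref{thm.ineq} will show that corrections become rarer along the chain. The chain ends with the following known procedure.

\begin{lemma}[Reusable holdout \cite{DFH1,DFH2,BNS}]\label{lem.holdout}
Let $1\le E\le\kappa$ be integers, let $\gamma,\delta\in(0,1/2)$ and let $c\in\mathbb R$. There is a randomized procedure that uses $O\big(\sqrt E\,\gamma^{-2}\ln^{3/2}(\kappa/(\gamma\delta))\big)$ samples and has the following property for every $\mu$. It receives $\kappa$ functions $f:\Z\to[-1,1]$, which may depend on its sample only through its earlier replies. For each function it raises an alarm or stays silent, and after $E$ alarms it is always silent. With probability at least $1-\delta$, in every round preceded by fewer than $E$ alarms, an alarm implies $\mu(f)\ge c$ and silence implies $\mu(f)\le c+2\gamma$.
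\end{lemma}

This is the sparse vector algorithm \cite[Section~3.6]{DR} with threshold $c+\gamma$ and privacy parameters of order $\gamma$ and $\gamma\delta/\kappa$, combined with \cite[Theorem~7.2]{BNS}.

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
\textbf{Step 1: reduction to signs.} Call $b\in\{-1,+1\}$ \emph{valid} for $f$ if $b\,\mu(f)\ge-\alpha/2$. Let $u=\lceil2/\alpha\rceil$. Given $h$, we obtain a sign for each of the functions $l(h,\cdot)-j/u$, $j=1,\dots,u$. We return the largest $j/u$ whose sign is $+1$, or $0$ if there is none. If all these signs are valid, the answer is within $\alpha$ of the risk. It therefore suffices to give valid signs to $\kappa=ku$ adaptively chosen functions $f_t:\Z\to[-1,1]$.

\textbf{Step 2: construction.} Put
\[
L=\lceil\log_2\kappa\rceil,\quad \gamma=\frac{\alpha}{4(L+2)},\quad \epsilon=\frac{\gamma}{2L\ln(\kappa(L+1)+1)},\quad M=\big\lceil d^{1/(3J+2)}\big\rceil .
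\]
Let $n_*$, $g$ and $B$ be the values of $n$, $g$ and $B$ in Theorem~\ref{thm.ineq} for these parameters, and let $D=B^{J+1}(1+d/M^J)$. Split the sample into parts $S_1,\dots,S_L$ of size $n_*$ and a holdout. On the holdout, run the procedure of Lemma~\ref{lem.holdout} with
\[
c=2(L+1)\gamma,\qquad \delta=\frac{\beta}{3\kappa},\qquad E=\min\Big\{\kappa,\Big\lceil\frac{6LD}{\gamma\beta}\Big\rceil\Big\}.
\]

In round $t$ the estimator computes signs $\tau_t=(b_t^0,\dots,b_t^{L+1})$ from the posterior means
\[
x_t^i=\E[\mu(f_t)\mid S_1,\dots,S_i,\tau_{<t}],\qquad i=0,\dots,L,
\]
by the following rules.
\begin{itemize}
\item Set $b_t^0=\sgn x_t^0$.
\item For $i=1,\dots,L$, set $b_t^i=-b_t^{i-1}$ if $b_t^{i-1}x_t^i<-2i\gamma$, and $b_t^i=b_t^{i-1}$ otherwise.
\item Submit $-b_t^Lf_t$ to the holdout. Set $b_t^{L+1}=-b_t^L$ if it raises an alarm, and $b_t^{L+1}=b_t^L$ otherwise. Output $b_t^{L+1}$.
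\end{itemize}
By construction,
\begin{equation}\label{eq.inv}
b_t^i\,x_t^i\ge-2i\gamma\qquad(0\le i\le L).
\end{equation}

The posterior means are defined recursively in $t$, as if the functions seen so far had been fixed in advance. The estimator therefore depends on $\pi$ but not on the learner. For the analysis we condition on the learner's seed, so that $f_t$ is determined by $\tau_{<t}$. Given $\mu$ and the sample, the probability of a history $\tau_{<t}$ is then the same as with its functions fixed in advance. Hence the $x_t^i$ are the true conditional expectations.

\textbf{Step 3: corrections are surprises.} For $1\le i\le L+1$, let $F_i$ be the expected number of rounds with $b_t^i\ne b_t^{i-1}$, and put $G_i=\sum_{j\ge i}F_j$. Fix $1\le i\le L$, and let $e_t=\mathbf 1(b_t^{i+1}\ne b_t^i)$. We claim that
\begin{equation}\label{eq.corr}
\E\sum_t e_t\,b_t^i\,\big(x_t^i-\mu(f_t)\big)\ge2\gamma F_{i+1}-1 .
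\end{equation}

Suppose first that $i<L$. Then $e_tb_t^i$ is a function of $S_1,\dots,S_{i+1}$ and $\tau_{<t}$, so we may replace $\mu(f_t)$ by $x_t^{i+1}$ in the expectation. When $e_t=1$ we have $b_t^ix_t^{i+1}<-2(i+1)\gamma$, and (\ref{eq.inv}) gives the claim.

Now let $i=L$. On the event of Lemma~\ref{lem.holdout}, each term is at least $2\gamma e_t$. Outside that event, each term is at least $2\gamma e_t-3$. Since $3\kappa\delta\le1$, the claim follows.

Let $Y$ consist of $g$ further independent points from $\mu$. Conditionally on any value of $S_1,\dots,S_{i-1}$, the triple $(S_i,Y,\tau)$ is an $(n_*,g,\kappa)$-record. The factor $e_tb_t^i$ is a function of $\tau_t$, so in (\ref{eq.corr}) we may replace $\mu(f_t)$ by $\E[Y(f_t)\mid S_1,\dots,S_i,\tau_{\le t}]$. The left side of (\ref{eq.corr}) is therefore at most $\gamma F_{i+1}$ plus the average surprise of these records. Theorem~\ref{thm.ineq} gives
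\begin{equation}\label{eq.flip}
\gamma F_{i+1}\le D+1+\epsilon H(\tau\mid S_1,\dots,S_{i-1}).
\end{equation}

\textbf{Step 4: corrections decay.} Given $S_1,\dots,S_{i-1}$, the transcript can be rebuilt from the indicators of $b_t^j\ne b_t^{j-1}$ for $j\ge i$. By Lemma~\ref{lem.sparse},
\[
H(\tau\mid S_1,\dots,S_{i-1})\le G_i\ln(\kappa(L+1)+1)+1 .
\]
These conditional entropies do not increase with $i$. Summing (\ref{eq.flip}) over the indices $i,\dots,L$ and using the choice of $\epsilon$ yields
\[
G_{i+1}\le\frac{G_i}{2}+\frac{L(D+2)}{\gamma}.
\]
Since $G_1\le\kappa(L+1)$ and $D\ge16$, the expected number of alarms is
\[
G_{L+1}\le L+1+\frac{2L(D+2)}{\gamma}\le\frac{3LD}{\gamma}.
\]

By Markov's inequality, some round is preceded by $E$ alarms with probability at most $\beta/2$. (If $E=\kappa$, this cannot happen at all.) So with probability at least $1-\beta$, the guarantee of Lemma~\ref{lem.holdout} covers every round. An alarm then gives $b_t^{L+1}\mu(f_t)\ge c>0$, and silence gives $b_t^{L+1}\mu(f_t)\ge-c-2\gamma=-\alpha/2$. All signs are thus valid.

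\textbf{Step 5: sample size.} For fixed $J$, the quantities $L$, $1/\gamma$, $1/\epsilon$ and $B$ are bounded by powers of $\ln(kd/\beta)/\alpha$. Up to such factors, $Ln_*$ is at most $M^{J+1}$, and the holdout has size at most $\sqrt{(1+d/M^J)/\beta}$. The choice of $M$ gives (\ref{eq.upper}).
\end{proof}

\subsection{Known learners and robust hypotheses}
If the learner is known, no prior is needed.

\begin{corollary}\label{cor.known}
For every deterministic uninformed learner making $k$ queries, there is an estimator with sample size as in (\ref{eq.upper}) that, for \emph{every} distribution $\mu$ on $\Z$, produces an $\alpha$-accurate run with probability at least $1-\beta$.
\end{corollary}
\begin{proof}
Restrict the answers to the grid used in Step 1. With the learner fixed, a deterministic estimator is a map from $\Z^n$ to sequences of answers, so there are finitely many. By Theorem~\ref{thm.upper}, for each prior one of them succeeds with probability at least $1-\beta$. The minimax theorem gives a mixture of them that does so for every $\mu$.
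\end{proof}

The sample space need not be finite if the hypotheses are robust in the sense of \cite{XM}, with the condition imposed on every cell.

\begin{corollary}
Suppose that an arbitrary sample space is partitioned into $K$ cells, and that $|l(h,z)-l(h,z')|\le\eta$ for all $h\in\mathcal H$ whenever $z$ and $z'$ lie in the same cell. Then Theorem~\ref{thm.upper} and Corollary~\ref{cor.known} hold with $d=\max(2,\ln K)$ and accuracy $\alpha+\eta$.
\end{corollary}
\begin{proof}
Replace every point by a fixed representative of its cell. This leaves a space of $K$ points and changes each risk by at most $\eta$.
\end{proof}

\section{Discussion}\label{sec.disc}
The $\sqrt k$ cost of reusing a sample does not come from an asymmetry of knowledge. It is already present in an ordinary Bayesian estimation problem where everything except the distribution is public. The $\sqrt{\log|\Z|}$ cost, in contrast, does require such an asymmetry. Several questions remain open.
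\begin{itemize}
\item \emph{Size of the sample space:} The space in Theorem~\ref{thm.lower} is doubly exponential in $k$. In terms of $d=\ln|\Z|$, with fixed small $\alpha$ and $k=d$, our results place the sample size between order $\sqrt{\log d}$ and $d^{1/3+o(1)}$. We do not know whether a power of $\log d$ suffices.
\item \emph{Accuracy:} Theorem~\ref{thm.lower} recovers the factor $1/\alpha$ known for informed learners \cite{SU,LT}. The power of $1/\alpha$ in Theorem~\ref{thm.upper} is large and grows with $J$. That theorem improves on earlier bounds only when $d$ is large compared with $1/\alpha$ and $\log k$.
\item \emph{Computation:} Our estimator evaluates exact posterior means and is not efficient in general. The lower bound of \cite{NST} indicates that this cannot be avoided for all priors. It would be useful to identify classes of priors or learners for which it can.
\end{itemize}

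\appendix
\section{Proof of Theorem~\ref{thm.ineq}}\label{app}
The proof uses two known devices. One is the gluing of conditionally independent copies, as in \cite{ZY}. The other is the choice of a conditioning set by the chain rule, as in correlation rounding \cite{RT}. We begin with the entropy argument mentioned in Section~\ref{sec.upper}, a Bayesian counterpart of the potential used in \cite{HR}.

\begin{lemma}\label{lem.jump}
Let $T$, $\tau$ and $Q$ be finite-valued, and let $u_t\in[-1,1]$ be a function of $(T,\tau_{<t},Q)$. Put $\Delta_t=\E[u_t\mid T,\tau_{\le t}]-\E[u_t\mid T,\tau_{<t}]$. Then for every $\gamma>0$,
\[
\E\sum_t\big[|\Delta_t|-\gamma\big]^+\le \frac{I(Q;\tau\mid T)}{2\gamma}.
\]
\end{lemma}
\begin{proof}
Pinsker's inequality gives $\E\Delta_t^2\le2I(Q;\tau_t\mid T,\tau_{<t})$. Now use $[x-\gamma]^+\le x^2/(4\gamma)$ and the chain rule.
\end{proof}

For $j=0,\dots,J$, define
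\begin{gather*}
\gamma_j=9^j\gamma_0,\qquad \kappa_j=\kappa M^{J-j},\qquad g_j=B(r+1)^j,\qquad n_j=M(g_j-B),\\
D_j=B^{j+1}(1+d/M^j),\qquad \epsilon_j=\epsilon B^{j-J}.
\end{gather*}
Note that $B\ge16$. We prove by induction on $j$ that every $(n_j,g_j,\kappa_j)$-record satisfies
\begin{equation}\label{eq.ind}
\Phi_{\gamma_j}\le D_j+\epsilon_jH(\tau).
\end{equation}
The case $j=J$ is the theorem.

For $j=0$, apply Lemma~\ref{lem.jump} with $Q$ the first point of $Y$ and $u_t=f_t(Q)$. By symmetry, $u_t$ and $Y(f_t)$ have the same conditional means. Hence $\Phi_{\gamma_0}\le d/(2\gamma_0)\le D_0$.

Now let $j\ge1$, and mark the parameters of index $j-1$ with a prime. Thus
\[
\gamma_j=9\gamma',\qquad \kappa'=M\kappa_j,\qquad g_j=(r+1)g',\qquad n_j=n'+Mrg'.
\]
Let $(T,Y,\tau)$ be an $(n_j,g_j,\kappa_j)$-record, and write $h=H(\tau)$. We shall join $M$ copies of it into one long record and apply the induction hypothesis to that record. Some copy is then well predicted from its predecessors. We arrange that the predecessors say little about this copy beyond what its own sample already says.

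\medskip\noindent\textbf{Step 1: the copies.}
Split $Y$ into groups $Y_1,\dots,Y_{r+1}$ of size $g'$. We choose $a_1,\dots,a_M\in\{1,\dots,r\}$ in turn. Let $T_{(i)}$ be the first $n'+g'(a_1+\dots+a_{i-1})$ points of $T$. By the chain rule,
\[
\sum_{a=1}^rI(\tau;Y_{a+1}\mid T_{(i)},Y_{\le a})\le h .
\]
We may therefore choose $a_i$ so that
\begin{equation}\label{eq.pin}
I(\tau;Y_{a_i+1}\mid T_{(i)},Y_{\le a_i})\le h/r .
\end{equation}

Draw a distribution from the prior of the record. From it, draw independent samples $T_0$ of size $n'$, $C_i$ of size $a_ig'$ for $i=1,\dots,M$, and $X$ of size $g'$. Given these samples, draw triples $(T^i,Y^i,\tau^i)$, independently for each $i$, from the law of $(T,Y,\tau)$ conditioned on
\[
T_{(i)}=(T_0,C_{<i}),\qquad Y_{\le a_i}=C_i,\qquad Y_{a_i+1}=X .
\]
The conditioning values have the correct law, so each triple is distributed as $(T,Y,\tau)$. Denote its functions by $f_t^i$.

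Let $\eta_t^i=2$ if $C_i(f_t^i)$ or $X(f_t^i)$ differs from $Y^i(f_t^i)$ by more than $\gamma'/2$, and let $\eta_t^i=0$ otherwise. Given $\tau^i$ and the multiset of points of $Y^i$, the order of these points is uniformly random. Hoeffding's inequality for sampling without replacement, together with $g'\ge B$, gives
\begin{equation}\label{eq.hoef}
\E\sum_{i,t}\eta_t^i\le8\kappa'\exp(-g'\gamma'^2/8)\le8\kappa'e^{-\lambda}\le1 .
\end{equation}

\medskip\noindent\textbf{Step 2: earlier copies carry little information.}
We claim that for every $i$,
\begin{equation}\label{eq.screen}
I(\tau^{<i};\tau^i\mid T^i)\le Mh/r ,
\end{equation}
where $\tau^{<i}=(\tau^1,\dots,\tau^{i-1})$. Let $U=(T_0,C_{<i})$, which is a prefix of $T^i$. Given $(U,X)$, the variables $\tau^1,\dots,\tau^{i-1}$ and the pair $(T^i,\tau^i)$ are mutually independent. Therefore
\[
I(\tau^{<i};\tau^i\mid T^i)\le I(\tau^{<i};T^i,\tau^i\mid U)\le I(\tau^{<i};X\mid U)\le\sum_{q<i}I(\tau^q;X\mid U).
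\]
For $q<i$ we have
\[
H(\tau^q\mid U)\le H(\tau^q\mid T_0,C_{\le q})\qquad\text{and}\qquad H(\tau^q\mid U,X)=H(\tau^q\mid T_0,C_{\le q},X).
\]
Each summand is thus at most $I(\tau^q;X\mid T_0,C_{\le q})$, which is at most $h/r$ by (\ref{eq.pin}).

\medskip\noindent\textbf{Step 3: the long record.}
Order the pairs $(i,t)$ lexicographically. We define symbols $\omega_{i,t}=(\tau_t^i,e_t^i)$ recursively. Let $p_t^i$ be the conditional expectation of $X(f_t^i)$ given $T_0$ and all earlier symbols, and put
\[
e_t^i=\begin{cases}\sgn\big(C_i(f_t^i)-p_t^i\big)&\text{if }|C_i(f_t^i)-p_t^i|>3\gamma',\\[2pt] 0&\text{otherwise.}\end{cases}
\]
Each conditional law in Step 1 gives $\tau^i$ a distribution that does not depend on the order of the points of $X$. The $e_t^i$ are functions of $T_0$, the $C_q$ and the $\tau^q$. Hence $(T_0,X,\omega)$ is an $(n',g',\kappa')$-record. Let $\Phi'$ be its surprise at scale $\gamma'$, and let $N=\E\sum_{i,t}|e_t^i|$.

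Since $|X(f_t^i)-C_i(f_t^i)|\le\gamma'+\eta_t^i$, (\ref{eq.hoef}) gives
\[
\E\sum_{i,t}e_t^i\,\big(X(f_t^i)-p_t^i\big)\ge2\gamma'N-1 .
\]
Since $e_t^i$ is part of $\omega_{i,t}$, the left side is at most $\gamma'N+\Phi'$. By Lemma~\ref{lem.sparse}, $H(\omega)\le Mh+\lambda N+1$. The induction hypothesis now yields
\[
\gamma'N\le1+D'+\epsilon'(Mh+\lambda N+1).
\]
As $\epsilon'\lambda\le\lambda/B\le\gamma'/2$, we conclude that
\begin{equation}\label{eq.N}
\frac NM\le\frac2{\gamma'}\Big(\frac{D'+2}M+\epsilon'h\Big).
\end{equation}

\medskip\noindent\textbf{Step 4: a well-predicted copy.}
Fix $i$ with $\E\sum_t|e_t^i|\le N/M$. Fix also a set of at most $2/\gamma'$ points of $[-1,1]$ such that every number in $[-1,1]$ is within $\gamma'$ of one of them. We define values $u_t$ and a sequence $A$ as follows.
\begin{itemize}
\item If $e_t^i=0$, then $u_t=p_t^i$ and $A_t$ is blank.
\item Otherwise, $u_t$ is a point of the set nearest to $C_i(f_t^i)$, and $A_t=(e_t^i,u_t)$.
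\end{itemize}
In both cases,
\begin{equation}\label{eq.u}
|u_t-Y^i(f_t^i)|\le4\gamma'+\eta_t^i .
\end{equation}
By Lemma~\ref{lem.sparse}, $H(A)\le\lambda N/M+1$.

Put $Q=(\tau^{<i},A)$. The symbols of $\omega$ belonging to earlier copies are functions of $(T_0,C_{<i},\tau^{<i})$, and $(T_0,C_{<i})$ is part of $T^i$. Hence $u_t$ is a function of $(T^i,\tau^i_{<t},Q)$. By (\ref{eq.screen}),
\[
I(Q;\tau^i\mid T^i)\le\frac{Mh}r+\frac{\lambda N}M+1 .
\]

Define $\Delta_t$ as in Lemma~\ref{lem.jump} for $(T^i,\tau^i,Q)$. By (\ref{eq.u}), the change in the conditional mean of $Y^i(f_t^i)$ in round $t$ is at most
\[
|\Delta_t|+8\gamma'+\E[\eta_t^i\mid T^i,\tau^i_{\le t}]+\E[\eta_t^i\mid T^i,\tau^i_{<t}]
\]
in absolute value. The $i$th copy has the same surprise as the original record. Applying Lemma~\ref{lem.jump} at scale $\gamma'$, and then (\ref{eq.hoef}) and (\ref{eq.N}), we obtain
\begin{align*}
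\Phi_{9\gamma'}&\le\frac1{2\gamma'}\Big(\frac{Mh}r+\frac{\lambda N}M+1\Big)+2\\
&\le\Big(\frac{\lambda(D'+2)}{\gamma'^2M}+\frac1{2\gamma'}+2\Big)+\Big(\frac M{2\gamma'r}+\frac{\lambda\epsilon'}{\gamma'^2}\Big)h .
\end{align*}
Recall that $\lambda/\gamma'^2\le B/8$. The first bracket is therefore at most $BD'/(4M)+B/2\le D_j$. The second is at most $\epsilon B^{1-J}/2+B\epsilon'/8\le\epsilon_j$. This proves (\ref{eq.ind}) and hence the theorem. \qed

\end{document}
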